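\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\trace}{tr}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Noise Sensitivity of the Nuclear Norm Heuristic\\ for Rank-One Hankel Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai and Pelckmans proved that the nuclear norm heuristic completes the $n\times n$ Hankel matrix of a stable system with one real pole from the first $n$ entries of its impulse response, and they asked what happens under noise. We show that noise of relative size $\eps$ causes a worst-case relative error of exact order $\eps^{2/5}$, provided that $n\ge\eps^{-2/5}$, and we determine how the error depends on the pole. The lower bound holds for the actual minimizers and for every choice of the tolerance or penalty. In white noise, for poles within $n^{-5/4}$ of $\pm1$ and penalties at least four times the spectral norm of the noise, the best rate is $n^{-1/6}$ up to logarithms. A slight damping of the data improves the two rates to $\eps$ and, up to logarithms, $n^{-1/2}$, so the loss is caused by the heuristic.
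\end{abstract}

\section{Introduction}

Minimizing the nuclear norm of a Hankel matrix is a common convex method for realization and forecasting. Dai and Pelckmans \cite{DP} proved that it continues the sequence $1,h,\dots,h^{n-1}$ exactly for another $n-1$ steps, for every $n$ and every $-1<h<1$. Their last open question is how the assumption of noiseless data can be relaxed. This note determines how far their theorem extends in that direction. The setting is as follows: (1) the system has one real pole $h\in[-1,1]$; (2) the first $n$ entries are observed with additive noise; (3) the misfit is measured by the Frobenius norm over the revealed part of the matrix.

Let $\eps$ be the relative noise level and let $\gamma=1-h^{2n}$. We prove that the worst-case relative error of the completed matrix has order
\[
\min\{\eps^{2/5},\ \eps\gamma^{-3/2}\},
\]
with absolute constants. The upper bound holds for all $n\ge2$, and the lower bound whenever $n\max\{\gamma,\eps^{2/5}\}\ge1$. Thus the heuristic is stable uniformly in $n$ and $h$, with H\"older exponent $2/5$, and no tuning improves this exponent.

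The extensions of \cite{DP} known to us concern exact data. Usevich and Comon \cite{UC} treat one complex pole, and several poles in a sufficiently small disc. Gillard and Usevich \cite{GU} allow rectangular matrices and fewer missing entries. They also formulate the noisy problem, propose an exponential scaling for it, and study it numerically; see also the review \cite{GUrev}. We know of no earlier error bounds for this sampling pattern that are uniform in $n$ and $h$, and of no earlier lower bounds on the effect of noise.

For random sampling, error bounds with dimension factors are proved in \cite{CP}, and in \cite{CC} for Hankel matrices. Krahmer and St\"oger \cite{KS} showed that in unstructured completion such factors are needed for feasible points whose nuclear norm is at most that of the true matrix. The points they construct are not minimizers. Kostin, Krahmer and St\"oger \cite{KKS} proved, for randomized blind deconvolution, an upper bound that scales as the square root of the noise level. From this literature we take the standard method of turning a dual certificate into an error bound. Applied to the certificate of \cite{DP}, that method loses a factor $\sqrt n$, because the certificate puts a large weight on the last observed entry. We construct a certificate that spreads this weight, and a perturbation of the data which shows that the resulting bound is sharp.

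Section 2 states and proves the results. Section 3 explains how damping removes the loss and lists what remains open. Three Facts about the certificate are verified in the Appendix.

Throughout, $n\ge2$, vectors are in boldface, and indices run from $0$ to $n-1$. The set of real $n\times n$ Hankel matrices is $\Hn$, and $X\in\Hn$ has \emph{symbol} $(x_k)$ if $X_{ij}=x_{i+j}$. The revealed positions are $\Omega=\{(i,j):i+j\le n-1\}$, and $X_\Omega$ is $X$ with all other entries set to zero. Hence $\|X_\Omega\|_F^2=\sum_{k<n}(k+1)x_k^2$ for $X\in\Hn$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2\le\|\cdot\|_F\le\|\cdot\|_*$, and $\ip{X}{Y}=\trace(X^TY)$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

\section{Results}

For $-1\le h\le1$ define
\[
\hv=[1,h,\dots,h^{n-1}]^T,\qquad G_0=\hv\hv^T,\qquad N=\|\hv\|_2^2,\qquad \gamma=1-h^{2n}.
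\]
All three norms of $G_0$ equal $N$. We observe $h^k+w_k$ for $0\le k<n$. Equivalently, we observe $Y=(G_0)_\Omega+W$, where the \emph{noise matrix} $W\in\Hn$ satisfies $W=W_\Omega$. The constrained and penalized forms of the heuristic are
\begin{align}
\hat G&\in\argmin_{G\in\Hn}\ \|G\|_*\quad\text{s.t.}\quad\|G_\Omega-Y\|_F\le\tau,\label{eq.con}\\
\hat G&\in\argmin_{G\in\Hn}\ \tfrac12\|G_\Omega-Y\|_F^2+\lambda\|G\|_*,\label{eq.pen}
\end{align}
with $\tau\ge0$ and $\lambda>0$. The program of \cite{DP} is the case $\tau=0$.

\begin{Theorem}\label{thm.1}
Let $-1\le h\le1$, $0<\eps\le1$ and $L=\max\{\gamma,\eps^{2/5}\}$.
\begin{itemize}
\item[(a)] If $\|W\|_F\le\tau\le\eps N$, then every solution of (\ref{eq.con}) satisfies
\[
\|\hat G-G_0\|_*\le C\,\eps L^{-3/2}N.
\]
\item[(b)] If $nL\ge1$, there is one noise matrix $W$ with $\|W\|_F\le\eps N$ such that, for all $\tau\ge0$ and $\lambda>0$, every solution of (\ref{eq.con}) or (\ref{eq.pen}) satisfies
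\[
\|\hat G-G_0\|_2\ge c\,\eps L^{-3/2}N.
\]
\end{itemize}
\end{Theorem}

\begin{Remark}
We have $\eps L^{-3/2}=\min\{\eps^{2/5},\eps\gamma^{-3/2}\}$, and the bounds match in each of the three norms. Taking $W=0$, $\tau=0$ and $\eps\to0$ in (a) gives the theorem of \cite{DP}. Taking $\gamma=1/n$ and $\eps=n^{-5/2}$ in (b) gives a stable system for which noise is amplified by a factor of at least $cn^{3/2}$.
\end{Remark}

For random noise, the usual rule is to choose $\lambda$ above a constant multiple of the spectral norm of the noise, see e.g.\ \cite{NW}. Under this rule a cube-root law holds near $h=\pm1$, for every realization of the noise.

\begin{Theorem}\label{thm.2}
Let $-1\le h\le1$, $\lambda>0$ and $\lambda\ge4\|W\|_2$. Put
\[
\theta=\min\{1,\lambda/N\},\qquad\Lambda=\log(2n/\theta),\qquad\rho=\min\{1,\theta\Lambda^2\}^{1/3}.
\]
Every solution of (\ref{eq.pen}) satisfies
\begin{itemize}
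\item[(a)] $\|\hat G-G_0\|_*\le C\min\{\rho,\rho^3\gamma^{-2}\}\,N$;
\item[(b)] $\|\hat G-G_0\|_2\ge c\rho\Lambda^{-2}N$, provided that $\max\{\gamma,1/n\}\le c\rho\Lambda^{-2}$.
\end{itemize}
\end{Theorem}

\begin{Corollary}\label{cor.1}
Fix $\sigma>0$. Let $w_0,\dots,w_{n-1}$ be independent centered Gaussians of variance $\sigma^2$, and let $1-n^{-5/4}\le|h|\le1$. There are $c_\sigma,C_\sigma>0$ such that the following holds with probability tending to one as $n\to\infty$. For all $\lambda\ge4\|W\|_2$, every solution of (\ref{eq.pen}) satisfies
\[
\|\hat G-G_0\|_2\ge c_\sigma n^{-1/6}(\log n)^{-2}N.
\]
The choice $\lambda=12\sigma\sqrt{n\log n}$ is in this range and gives $\|\hat G-G_0\|_*\le C_\sigma n^{-1/6}(\log n)^{5/6}N$.
\end{Corollary}

\subsection{Proof of Theorem 1}

Proposition 1 controls a Hankel matrix by its revealed part and its compression to $\hv^\perp$. Lemma 1 constructs the certificate. Lemma 2 applies the certificate of a slightly faster pole to $G_0$, which yields part (a). Lemma 3 finds a small change of the data that lowers the optimal nuclear norm substantially. By Lemma 2, such a decrease is possible only far from $G_0$, which yields part (b).

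Conjugation by $\mathrm{diag}((-1)^i)$ preserves $\Hn$, $\Omega$ and all the norms, and replaces $h$ by $-h$. We therefore assume $h\ge0$ in the proofs of both theorems. Put $\uv=\hv/\sqrt N$, $P=\uv\uv^T$ and $Q=I-P$.

The first statement is a quantitative form of \cite[Proposition 2]{DP}.

\begin{Proposition}\label{prop.1}
Every $X\in\Hn$ satisfies $\|X\|_*\le49\,(\|QXQ\|_*+\|X_\Omega\|_F)$.
\end{Proposition}

\begin{proof}
Let $X_1=QXQ$ and $b=\|X_1\|_*+\|X_\Omega\|_F$. Since $X$ is symmetric, $X=X_1+\uv\zv^T+\zv\uv^T$ for some vector $\zv$. It suffices to show that $\|\zv\|_2\le24b$.

Let $m=\lfloor(n+1)/3\rfloor$, so that $n/4\le m\le n/2$. Keep the first $m$ entries of $\uv$, set the others to zero, and rescale to obtain $\vv$ with $\uv^T\vv=1$. The entries of $\uv$ are nonnegative and nonincreasing, so $\|\vv\|_2\le2$. We have
\begin{equation}\label{eq.Xv}
X\vv=X_1\vv+(\zv^T\vv)\uv+\zv.
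\end{equation}
Let $\Pi$ project onto the coordinates $0,\dots,n-m$. Then $\Pi\vv=\vv$ and $\Pi X\vv=\Pi X_\Omega\vv$. Multiplying (\ref{eq.Xv}) by $\vv^T$ gives $|\zv^T\vv|\le2b$. Multiplying it by $\Pi$ then gives $\|\Pi\zv\|_2\le4b$.

Let $\tilde\vv$ be $\vv$ shifted down by $m$ places. Since $2m-1\le n-m$, we have $\Pi\tilde\vv=\tilde\vv$, and so
\[
\|\Pi X\tilde\vv\|_2\le\|X_1\tilde\vv\|_2+|\zv^T\tilde\vv|+|\uv^T\tilde\vv|\,\|\Pi\zv\|_2\le18b.
\]
The Hankel structure gives $(X\vv)_i=(X\tilde\vv)_{i-m}$ for $i>n-m$, and here $0\le i-m\le n-m$. Hence $\|X\vv\|_2\le20b$, and (\ref{eq.Xv}) gives $\|\zv\|_2\le24b$.
\end{proof}

The subgradient that underlies \cite{DP}, which is $P-M_0$ in the notation of that paper, equals $h^{n+1}J+(1-h^2)(G_0)_\Omega$, where $J$ is the reversal matrix. For that matrix, the constant in (ii) below is at least $h^{n+1}\sqrt n$. The next lemma removes this dimension factor.

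\begin{Lemma}\label{lem.1}
For $0\le h<1$ there is a symmetric matrix $M=M_\Omega$ such that
\begin{itemize}
\item[(i)] $M\uv=\uv$ and $\|QMQ\|_2\le1-\gamma/16$;
\item[(ii)] $|\ip MX|\le9\gamma^{-1/2}\|X_\Omega\|_F$ for all $X\in\Hn$;
\item[(iii)] $\|M\|_F^2\le6(1+\log n)/\gamma$.
\end{itemize}
\end{Lemma}

\begin{proof}
For $h=0$ take $M=P$. Otherwise put $a=h^2$ and $\mu_i=u_i^2=(1-a)a^i/\gamma$. We construct a probability distribution $p$ on $\Omega$ with both marginals equal to $\mu$, and normalize it as in the theory of maximal correlation \cite{Wi}. Define
\[
\nu_i=\tfrac12\bigl(\mu_i+a^n/N\bigr),\qquad
d_j=\sum_{i\le n-1-j}\nu_i-\sum_{i>j}\nu_i,\qquad
K_j=\frac{\gamma}{(1-a^{n-j})(1-a^{j+1})}.
\]
Set $p_{ij}=0$ outside $\Omega$, and on $\Omega$ set
\begin{equation}\label{eq.p}
p_{ij}=\frac\gamma2\,\mu_i\mu_j+\frac{\nu_i\nu_j}{d_j}\prod_{l=j+1}^{n-1-i}\Bigl(1-\frac{\nu_l}{d_l}\Bigr).
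\end{equation}
The first term produces the spectral gap. The second supplies the remaining marginal mass; it is a quasi-independent triangular table in the sense of \cite{Go}. The Appendix proves the following.
\begin{itemize}
\item \emph{Fact 1:} Both terms in (\ref{eq.p}) are nonnegative, and $\sum_jp_{ij}=\sum_jp_{ji}=\mu_i$.
\item \emph{Fact 2:} $p_{ij}\le3K_l\,\mu_i\mu_j$ whenever $j\le l\le n-1-i$.
\item \emph{Fact 3:} If $\sum_i\mu_if_i=0$ and $\sum_i\mu_if_i^2=1$, then $\sum_{i,j}p_{ij}(f_i\pm f_j)^2\ge\gamma/8$ for both signs.
\end{itemize}
Let $T_{ij}=p_{ij}/(u_iu_j)$ and $M=(T+T^T)/2$. Fact 1 gives $M\uv=\uv$. For a unit vector $\xv\perp\uv$, put $f_i=x_i/u_i$. Then
\[
1\pm\xv^TM\xv=\tfrac12\sum_{i,j}p_{ij}(f_i\pm f_j)^2\ge\gamma/16,
\]
which proves (i).

Fact 2 gives $T_{ij}^2\le3K_lp_{ij}$ for $j\le l\le n-1-i$. By concavity, $1-a^k\ge k\gamma/n$ for $0\le k\le n$. Also $1-a^{j+1}\ge(j+1)(1-a)a^j$. Choosing $l=j$, we obtain
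\begin{equation}\label{eq.col}
\sum_iT_{ij}^2\le3K_j\mu_j\le\frac{3n}{\gamma(j+1)(n-j)}.
\end{equation}
Summing over $j$ proves (iii).

For (ii), let $q_k=\sum_{i+j=k}T_{ij}$. If $X\in\Hn$ has symbol $(x_k)$, then $\ip MX=\sum_{k<n}q_kx_k$. By Cauchy--Schwarz it suffices to show that $\sum_kq_k^2/(k+1)\le81/\gamma$. The sequence $(q_k)$ is a sum of shifted columns of $T$, so (\ref{eq.col}) gives
\[
\Bigl(\sum_kq_k^2\Bigr)^{1/2}\le\sqrt{\frac{3n}\gamma}\sum_j\frac1{\sqrt{(j+1)(n-j)}}
\le\sqrt{\frac{3n}\gamma}\int_0^n\frac{dt}{\sqrt{t(n-t)}}=\pi\sqrt{\frac{3n}\gamma}.
\]
Let $m=\lfloor(n-1)/2\rfloor$. The terms with $k>m$ have $k+1\ge n/2$, so they contribute at most $6\pi^2/\gamma$. If $i+j\le m$, we may choose $l=m$, and $K_m\le4/\gamma$. Thus
\[
\sum_{k\le m}\frac{q_k^2}{k+1}\le\sum_{i+j\le m}T_{ij}^2\le\frac{12}\gamma.
\]
Since $12+6\pi^2<81$, this proves (ii).
\end{proof}

These estimates degenerate as $\gamma\to0$. We therefore also use the certificates of faster poles.

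\begin{Lemma}\label{lem.2}
Let $0\le h\le1$, and let $\ell\in[\gamma,1]$ be positive. Let $M$ be the matrix of Lemma \ref{lem.1} for the pole $h'=(1-\ell)^{1/(2n)}$, and define $S(G)=\|G\|_*-\ip MG\ge0$. Then $S(G_0)\le8\ell^2N$, and $S(G_0)=0$ if $\ell=\gamma$. Moreover, for $G\in\Hn$ and $H=G-G_0$,
\begin{align}
\|G\|_*-N&\ge S(G)-S(G_0)-9\ell^{-1/2}\|H_\Omega\|_F,\label{eq.A}\\
\|H\|_*&\le C\ell^{-1}\bigl(S(G)+S(G_0)\bigr)+C\|H_\Omega\|_F,\label{eq.B}\\
N-\|G\|_*&\le9\ell^{-1/2}\|H_\Omega\|_F+8\ell\|H\|_2.\label{eq.C}
\end{align}
Inequality (\ref{eq.C}) also holds for $\ell>1$.
\end{Lemma}

\begin{proof}
Primes refer to the pole $h'$, so that $\gamma'=\ell$. We have $(1-\ell)h^i\le(h')^i\le h^i$ for $i<n$. Hence $\|\hv-\hv'\|_2\le\ell\|\hv\|_2$ and $\|\uv-\uv'\|_2\le2\ell$. The matrix $A=I-M$ satisfies $\|A\|_2\le2$ and $A\uv'=0$. Therefore
\[
S(G_0)=N(\uv-\uv')^TA(\uv-\uv')\le8\ell^2N,\qquad\|A\uv\|_2\le4\ell.
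\]
If $\ell=\gamma$, then $\uv'=\uv$ and $S(G_0)=0$. Inequality (\ref{eq.A}) follows from Lemma \ref{lem.1}(ii) and the identity $\|G\|_*-N=S(G)-S(G_0)+\ip MH$.

By Lemma \ref{lem.1}(i), $\|M+\frac\ell{16}Q'BQ'\|_2\le1$ whenever $\|B\|_2\le1$. Pairing this matrix with $G$ and maximizing over $B$ gives $\|Q'GQ'\|_*\le16S(G)/\ell$. The same holds for $G_0$. Proposition \ref{prop.1}, applied to $H$ and the pole $h'$, now gives (\ref{eq.B}).

Finally, let $\tilde M=P+QMQ$. Then $\|\tilde M\|_2\le1$ and $\ip{\tilde M}{G_0}=N$. The difference $\tilde M-M=PA+QAP$ has nuclear norm at most $2\|A\uv\|_2\le8\ell$. Hence
\[
\|G\|_*\ge\ip{\tilde M}G\ge N+\ip MH-8\ell\|H\|_2,
\]
which gives (\ref{eq.C}). For $\ell>1$, use $N-\|G\|_*\le\|G_0\|_2-\|G\|_2\le\|H\|_2$.
\end{proof}

The harmful perturbation is a small growing exponential, concentrated on roughly the last $\ell n$ observations.

\begin{Lemma}\label{lem.3}
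Let $0\le h\le1$, $\max\{4\gamma,1/n\}\le\ell\le1$ and $0<s\le\ell/2$. There are $G_1,E\in\Hn$ such that
\[
(G_1-G_0)_\Omega=-s\ell E_\Omega,\qquad\|G_1\|_*\le(1-s\ell/2)N,\qquad\|E\|_*\le N,\qquad\|E_\Omega\|_F\le\sqrt{3\ell}\,N.
\]
\end{Lemma}

\begin{proof}
Write $h=e^{-\alpha}$. Since $\gamma\le1/4$, we have $2n\alpha=-\log(1-\gamma)\le2\gamma$, so $n\alpha\le\ell/4$. Put
\[
r=s/n,\qquad\beta=\alpha+r,\qquad\kappa=1/(\ell n).
\]
Then $r/\kappa=s\ell$ and $r\le\beta\le3\ell/(4n)\le3\kappa/4$. For integers $m$ define
\begin{equation}\label{eq.t}
t_m=e^{-r|m|}-s\ell e^{-\kappa|m|}
=\frac r\pi\int_{-\infty}^\infty\Bigl(\frac1{r^2+\omega^2}-\frac1{\kappa^2+\omega^2}\Bigr)e^{\mathrm i\omega m}\,d\omega.
\end{equation}
The density in this integral is nonnegative and has total mass $t_0=1-s\ell$. With $m=k-n+1$, let $G_1$ have $k$-th symbol entry $h^{n-1}e^{-\beta m}t_m$, and let $E$ have $k$-th symbol entry $h^{n-1}e^{-(\kappa-\beta)|m|}$. For $m\le0$,
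\[
h^{n-1}e^{-\beta m}t_m=h^k-s\ell\,h^{n-1}e^{-(\kappa-\beta)|m|},
\]
which is the first claim.

Let $F(\beta)=\sum_{j=0}^{n-1}e^{-\beta(2j-n+1)}$, so that $N=h^{n-1}F(\alpha)$. For each $\omega$, the matrix with entries $e^{(\mathrm i\omega-\beta)(i+j-n+1)}$ has rank one and nuclear norm $F(\beta)$. By (\ref{eq.t}) and the triangle inequality,
\[
\|G_1\|_*\le(1-s\ell)\,N\,F(\beta)/F(\alpha).
\]
The function $\log F$ is even. Its second derivative is the variance of a random variable bounded in modulus by $n$, and so is at most $n^2$. Therefore
\[
\log\frac{F(\beta)}{F(\alpha)}\le\frac{n^2(\beta^2-\alpha^2)}2=sn\alpha+\frac{s^2}2\le\frac{s\ell}2.
\]
The second claim follows, because $(1-x)e^{x/2}\le(1-x)/(1-x/2)\le1-x/2$ on $[0,1]$.

Reversing the rows of $E$ gives a positive semidefinite Toeplitz matrix with diagonal $h^{n-1}$. Thus $\|E\|_*=nh^{n-1}\le N$, by the inequality of arithmetic and geometric means. Finally, since $\ell n\ge1$,
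\[
\|E_\Omega\|_F^2\le nh^{2n-2}\sum_{m\ge0}e^{-\kappa m/2}\le nh^{2n-2}(1+2\ell n)\le3\ell N^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.1}]
Write $H=\hat G-G_0$.

(a) The matrix $G_0$ is feasible, so $\|\hat G\|_*\le N$. Also $\|H_\Omega\|_F\le2\eps N$. Apply Lemma \ref{lem.2} with $\ell=L$. Either $L=\gamma$ or $L^2=\eps L^{-1/2}$, and in both cases $S(G_0)\le8\eps L^{-1/2}N$. Then (\ref{eq.A}) gives $S(\hat G)\le26\eps L^{-1/2}N$, and (\ref{eq.B}) gives the claim.

(b) For $\eps\le\eta\le1$ put $L_\eta=\max\{\gamma,\eta^{2/5}\}\ge1/n$. There is $G^{(\eta)}\in\Hn$ with
\begin{equation}\label{eq.gain}
\|(G^{(\eta)}-G_0)_\Omega\|_F\le\eta N,\qquad\|G^{(\eta)}\|_*\le\bigl(1-\tfrac18\eta L_\eta^{-1/2}\bigr)N.
\end{equation}
Indeed, if $L_\eta>1/4$, take $(1-\eta/2)G_0$. Otherwise take $G_1$ from Lemma \ref{lem.3} with $\ell=4L_\eta$ and $s=\eta/(2\ell^{3/2})\le\ell/2$.

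Choose $W=(G^{(\eps)}-G_0)_\Omega$. A solution of (\ref{eq.pen}) also solves (\ref{eq.con}) with $\tau$ equal to its own misfit, so it is enough to treat (\ref{eq.con}). If $\tau>2N$, then $G^{(1)}$ is feasible and $\|H\|_2\ge N-\|\hat G\|_*\ge N/8$, which suffices.

If $\tau\le2N$, let $\eta=\max\{\eps,\tau/(2N)\}$. The matrix $G^{(\eta)}$ is feasible: its misfit is zero if $\eta=\eps$, and at most $(\eta+\eps)N\le\tau$ otherwise. Moreover $\|H_\Omega\|_F\le\tau+\eps N\le3\eta N$. Combining (\ref{eq.gain}) with (\ref{eq.C}) for $\ell=KL_\eta$, where $K=432^2$, gives
\[
\tfrac18\eta L_\eta^{-1/2}N\le N-\|\hat G\|_*\le\tfrac1{16}\eta L_\eta^{-1/2}N+8KL_\eta\|H\|_2.
\]
Hence $\|H\|_2\ge c\eta L_\eta^{-3/2}N$. Since $\eta L_\eta^{-3/2}$ is nondecreasing in $\eta$, the claim follows.
\end{proof}

\begin{Remark}
The exponent does not come from the weights $k+1$ in the misfit. For $\gamma\le1/2$, the proof applies unchanged if misfit and noise are measured by $(n\sum_{k<n}x_k^2)^{1/2}$. This norm dominates $\|X_\Omega\|_F$, it is the norm actually estimated for $E$ in Lemma \ref{lem.3}, and its value at $G_0$ lies in $[N,\sqrt2N]$. Then $\eps$ is, within a factor $\sqrt2$, the ordinary relative $\ell_2$ noise level of the samples.
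\end{Remark}

\subsection{Proof of Theorem 2}

The usual estimate $\ip WH\le\|W\|_2\|H\|_*$ is too weak here, because the spectral gap of the certificate is small. Lemma 4 replaces it. It uses the fact that, by Lemma \ref{lem.1}(iii), few eigenvalues of $M$ are close to $\pm1$.

\begin{Lemma}\label{lem.4}
In the setting of Lemma \ref{lem.2}, let $0<\theta\le1$ and $\Lambda=\log(2n/\theta)$. For every noise matrix $W$,
\[
\ip WH\le\|W\|_2\Bigl(2S(G)+2S(G_0)+\theta(\|G\|_*+N)+8\Lambda\ell^{-1/2}\|H_\Omega\|_F\Bigr).
\]
\end{Lemma}

\begin{proof}
Factor the positive definite matrix $I-(1-\theta)M^2$ as $UU^T$, where $U$ is upper triangular with positive diagonal. Then $\|U\|_2\le1$, and
\[
\|I-U\|_F^2\le2\sum_i(1-U_{ii})\le-\log\det(UU^T)\le\log(1/\theta)\|M\|_F^2\le12\Lambda^2/\ell.
\]
The third inequality uses $-\log(1-(1-\theta)x)\le x\log(1/\theta)$ on $[0,1]$, which holds by convexity. Since $U$ is upper triangular, $\tilde W=UWU^T$ vanishes outside $\Omega$. Hence
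\[
\ip{W-\tilde W}H\le\|W-\tilde W\|_F\|H_\Omega\|_F\le2\|W\|_2\|I-U\|_F\|H_\Omega\|_F\le8\|W\|_2\Lambda\ell^{-1/2}\|H_\Omega\|_F.
\]
Let $G=\sum_k\xi_k\xv_k\xv_k^T$ be an orthonormal eigendecomposition. Then
\[
S(G)=\sum_k|\xi_k|\,\xv_k^T\bigl(I-\mathrm{sgn}(\xi_k)M\bigr)\xv_k.
\]
For both signs we have $UU^T\preceq I-M^2+\theta I\preceq2(I\pm M)+\theta I$. Therefore
\[
|\ip{\tilde W}G|\le\|W\|_2\sum_k|\xi_k|\,\xv_k^TUU^T\xv_k\le\|W\|_2\bigl(2S(G)+\theta\|G\|_*\bigr).
\]
The same bound holds for $G_0$. Adding the three estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.2}]
Write $H=\hat G-G_0$, and note that $\Lambda>1$.

(a) Comparing the objective values at $\hat G$ and $G_0$ gives
\begin{equation}\label{eq.basic}
\tfrac12\|H_\Omega\|_F^2+\lambda(\|\hat G\|_*-N)\le\ip WH.
\end{equation}
The right side is at most $\frac\lambda4(\|\hat G\|_*+N)$, so $\|\hat G\|_*\le5N/3$.

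Take $\ell=\max\{\gamma,\rho\}$ in Lemma \ref{lem.2}, and let $R=\lambda\Lambda\ell^{-1/2}\ge\lambda$. Either $\ell=\gamma$ or $\ell^3N\le\lambda\Lambda^2$, and in both cases $\lambda S(G_0)\le8R^2$. Insert (\ref{eq.A}) and Lemma \ref{lem.4} into (\ref{eq.basic}), and use $\theta N\le\lambda$. This gives
\[
\|H_\Omega\|_F^2+\lambda S(\hat G)\le3\lambda S(G_0)+2\lambda^2+22R\|H_\Omega\|_F\le26R^2+22R\|H_\Omega\|_F.
\]
Consequently
\begin{equation}\label{eq.pred}
\|H_\Omega\|_F\le24R,\qquad\lambda S(\hat G)\le147R^2.
\end{equation}
By (\ref{eq.B}), $\|H\|_*\le C\lambda\Lambda^2\ell^{-2}$. If $\rho<1$, then $\lambda\Lambda^2=\rho^3N$ and (a) follows. If $\rho=1$, it follows from $\|H\|_*\le8N/3$.

(b) Let $t=\|H\|_2/N$ and $\ell_1=\max\{4\gamma,1/n,12t\}$. We show that $\ell_1\ge c_0\rho\Lambda^{-2}$ for an absolute constant $0<c_0\le1$. This gives (b) with $c=c_0/12$. We may assume $\ell_1\le1$.

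By optimality, the nuclear norm has a subgradient $Z$ at $\hat G$ such that
\begin{equation}\label{eq.kkt}
\ip{W-H_\Omega}X=\lambda\ip ZX\qquad\text{for all }X\in\Hn.
\end{equation}
Here $\|Z\|_2\le1$ and $\ip Z{\hat G}=\|\hat G\|_*$. Replacing $Z$ by its symmetric part preserves these properties. The largest eigenvalue $\xi$ of $\hat G$ is at least $(1-t)N>0$, so a corresponding unit eigenvector $\xv$ satisfies $Z\xv=\xv$. From $\xi Q\xv=QH\xv$ we get $\|Q\xv\|_2\le2t$. Thus the sine of the angle between $\uv$ and $\xv$ is at most $2t$, and
\[
\ip Z{G_0}=N\uv^TZ\uv\ge(1-8t^2)N.
\]
Apply Lemma \ref{lem.3} with $\ell_1$ in place of $\ell$ and with $s=\ell_1/2$. Since $8t^2\le s\ell_1/8$,
\[
\ip Z{G_1-G_0}\le\|G_1\|_*-(1-8t^2)N\le-\tfrac38s\ell_1N.
\]
Taking $X=G_1-G_0$ in (\ref{eq.kkt}) gives $\ip{W-H_\Omega}E\ge\frac38\lambda N$. On the other hand, $\ip WE\le\|W\|_2\|E\|_*\le\lambda N/4$. Together with (\ref{eq.pred}) and $\ell\ge\rho$, this yields
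\[
\tfrac18\lambda N\le\|H_\Omega\|_F\|E_\Omega\|_F\le24\lambda\Lambda\rho^{-1/2}\sqrt{3\ell_1}\,N,
\]
which is the required bound on $\ell_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.1}]
We have $\gamma\le2n^{-1/4}$ and $(1-\gamma)n\le N\le n$. Set $w_k=0$ for $n\le k<2n$. Then $W$ is a submatrix of the $2n\times2n$ matrix $(w_{(i+j)\bmod2n})$, whose singular values are $|\sum_kw_ke^{\mathrm i\pi kl/n}|$ for $0\le l<2n$. The real and imaginary parts of each sum have variance at most $n\sigma^2$. So each singular value exceeds $3\sigma\sqrt{n\log n}$ with probability at most $4n^{-9/4}$. Also, $\|W\|_2$ is at least the norm of the first row of $W$. Hence, with probability tending to one,
\[
\tfrac12\sigma\sqrt n\le\|W\|_2\le3\sigma\sqrt{n\log n}.
\]
On this event and for large $n$, every $\lambda\ge4\|W\|_2$ has $\theta\ge2\sigma n^{-1/2}$, $\Lambda\le2\log n$ and $\rho\ge\theta^{1/3}$. Thus $\rho\Lambda^{-2}\ge c_\sigma n^{-1/6}(\log n)^{-2}$, and the hypothesis of Theorem \ref{thm.2}(b) holds for large $n$. For $\lambda=12\sigma\sqrt{n\log n}$ we have $\rho\le C_\sigma n^{-1/6}(\log n)^{5/6}$, and Theorem \ref{thm.2}(a) applies.
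\end{proof}

\section{Discussions}

The fractional exponents are not forced by the completion problem. The exponential scaling proposed in \cite[Section 4.4]{GU} avoids them, and our upper bounds show that a total damping by a constant factor is enough. Let $B=\mathrm{diag}(e^{-j/n})_{j=0}^{n-1}$. Run the heuristic on the data $BYB$, call the solution $\tilde G$, and return $B^{-1}\tilde GB^{-1}$.

The matrix $BG_0B$ belongs to the pole $he^{-1/n}$, for which $\gamma\ge1-e^{-2}$. Scaling does not increase the norms of $W$, and it changes any of the three norms by a factor of at most $e^2$. If $\|W\|_F\le\tau\le\eps N$ and $\eps\le e^{-2}$, Theorem \ref{thm.1}(a) therefore gives
\[
\|B^{-1}\tilde GB^{-1}-G_0\|_*\le C\eps N
\]
for all $n\ge2$ and $|h|\le1$. In the setting of Corollary \ref{cor.1}, with $\lambda=12\sigma\sqrt{n\log n}$, Theorem \ref{thm.2}(a) likewise gives a relative error of at most $C_\sigma n^{-1/2}(\log n)^{5/2}$. On noiseless data from these systems, the scaled and unscaled programs with $\tau=0$ return the same matrix, so exact recovery theorems cannot distinguish them.

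Three questions remain open. (1) Theorem \ref{thm.1}(b) does not cover the range where both $\gamma<1/n$ and $\eps<n^{-5/2}$. (2) For white noise, our bounds differ by logarithmic factors, and the lower bound does not cover penalties below $4\|W\|_2$. (3) For systems with several poles that are recovered exactly from noiseless data, the sharp dependence of the error on the noise and on the poles is not determined here.

\appendix
\section{Proofs of Facts 1, 2 and 3 in Lemma 1}

\subsection{Proof of Fact 1}
The first term of (\ref{eq.p}) is symmetric. Its $i$-th row sum over $\Omega$ is $\frac12\mu_i(1-a^{n-i})=\mu_i-\nu_i$. It remains to show that the second term is nonnegative and has both marginals equal to $\nu$.

The number $d_j-\nu_j$ is the sum of the first $n-j$ entries of $\nu$ minus the sum of the last $n-j$. Since $\nu$ is positive and decreasing, $d_j\ge\nu_j>0$. This gives nonnegativity. Moreover,
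\begin{equation}\label{eq.d}
d_0=d_{n-1}=\nu_0,\qquad d_{j-1}=d_j-\nu_j+\nu_{n-j}\quad(1\le j<n).
\end{equation}
For $-1\le j\le n-1-i$ put $r_{ij}=\nu_i\prod_{l=j+1}^{n-1-i}(1-\nu_l/d_l)$. The second term of (\ref{eq.p}) equals
\[
\nu_jr_{ij}/d_j=r_{ij}-r_{i,j-1}.
\]
Its $i$-th row sum telescopes to $r_{i,n-1-i}-r_{i,-1}=\nu_i$, because $d_0=\nu_0$. Downward induction on $j$, using (\ref{eq.d}), gives $\sum_{i\le n-1-j}r_{ij}=d_j$ for $0\le j<n$. Hence its $j$-th column sum is $\nu_j$.

\subsection{Proof of Fact 2}
For $1\le j\le n-1-i$, relation (\ref{eq.d}) gives
\[
\frac{r_{i,j-1}}{d_{j-1}}=\frac{r_{ij}}{d_j}\cdot\frac{d_j-\nu_j}{d_{j-1}}\le\frac{r_{ij}}{d_j}.
\]
Thus $r_{ij}/d_j\le r_{il}/d_l\le\nu_i/d_l$ for $j\le l\le n-1-i$. Summing the geometric series in the definition of $d_l$, we find
\[
2d_l=\frac{1-a^{n-l}-a^{l+1}+a^n}{\gamma}+\frac{a^n}N\ge\frac{(1-a^{n-l})(1-a^{l+1})}\gamma=\frac1{K_l}.
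\]
Since $\nu_i\le\mu_i$ for all $i$, the second term of (\ref{eq.p}) is at most $2K_l\mu_i\mu_j$. Since $K_l\ge\gamma$, the first is at most $K_l\mu_i\mu_j$.

\subsection{Proof of Fact 3}
Fix $\zeta\in\{1,-1\}$ and let $D=\sum_{i,j}p_{ij}(f_i-\zeta f_j)^2$. Let $\mathcal A=\{0,\dots,\lfloor(n-1)/2\rfloor\}$. Then $\mu(\mathcal A)\ge1/2$ and $\mathcal A\times\mathcal A\subset\Omega$. Let $b$ be the $\mu$-weighted mean of $f$ on $\mathcal A$ if $\zeta=1$, and let $b=0$ if $\zeta=-1$. Put $V=\sum_{i\in\mathcal A}\mu_i(f_i-b)^2$. In both cases, expanding the square gives
\[
D\ge\frac\gamma2\sum_{i,j\in\mathcal A}\mu_i\mu_j(f_i-\zeta f_j)^2\ge\gamma\mu(\mathcal A)V\ge\frac{\gamma V}2.
\]
If $i\notin\mathcal A$ and $p_{ij}>0$, then $j\in\mathcal A$. Since $\zeta b=b$,
\[
(f_i-b)^2\le2(f_i-\zeta f_j)^2+2(f_j-b)^2.
\]
Multiply by $p_{ij}$ and sum over $i\notin\mathcal A$ and $j\in\mathcal A$. By Fact 1, this gives $\sum_{i\notin\mathcal A}\mu_i(f_i-b)^2\le2D+2V$. Therefore
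\[
1\le1+b^2=\sum_i\mu_i(f_i-b)^2\le2D+3V\le8D/\gamma.
\]

\end{document}
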